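\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}

\title{Estimation-Free Sampling from Finitely Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimation-free sampling (EFS) generates data by reversing the gradient flow of interacting training points. Its existing guarantee is a limit without a rate, for the single repulsion exponent $s=d-2$, from a starting law that depends on the unknown data distribution. \emph{What does EFS return from $n$ samples?} We extend the guarantee to \textbf{every exponent $0<s<d$} and find a phase transition at $s=d-2$. Below it, the output converges in total variation at a polynomial rate. At it, the Wasserstein error is of exact order $n^{-1/d}$, and training points are copied with a probability whose limit we compute. Above it, that probability tends to one. For $s=d-2$ we also analyze the discrete, regularized algorithm, started from the \textbf{uniform law on a ball} and run to convergence. In dimension $d\ge3$ it attains the \textbf{minimax rate $n^{-1/d}$ for every density with a finite second moment}. It does so by resampling the training set almost uniformly.
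\end{abstract}

\section{Introduction}
How accurate can a generative method be if it fits no function to its $n$ samples? Daneshmand and Soleymani~\cite{DS} proposed such a method, estimation-free sampling (EFS). The training points descend an attractive-repulsive energy until they fill a ball. A fresh point is then drawn from the ball and carried back along the reversed dynamics.

Their main theorem~\cite[Theorem 5]{DS} concerns continuous time, a fixed horizon $T$ and the Coulomb exponent $s=d-2$. Let $\mu_t$ be the mean-field evolution of the data distribution $\mu_0$, and assume that it is regular. The theorem states that if the fresh point has law $\mu_T$, then the law of the output tends to $\mu_0$ as $n\to\infty$. It gives no rate, and it does not say whether the output differs from the training points. Its starting law $\mu_T$ is not available to the algorithm. The authors name the non-asymptotic analysis, and potentials whose exponent does not grow with $d$, as open directions.

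We strengthen this theorem in two steps. Theorem~\ref{thm:fixed} keeps its setting. It proves convergence for all $0<s<d$, with rates for $s\le d-2$, and it determines how often a training point is copied. Theorem~\ref{thm:uniform} returns to $s=d-2$ and removes the idealizations. The starting law is uniform, $n$ is finite, no regularity is assumed, and the step size and regularization may be positive. The resulting rate is minimax optimal (Corollary~\ref{cor:minimax}).

Both results come from following volumes under the backward flow. The empirical velocity field is singular at the particles, so it is not uniformly close to its mean-field limit. In reversed time every particle is a sink, and we estimate how much volume each sink absorbs.

\section{Method}
We recall EFS from~\cite{DS}. Let $d\ge2$, $0<s<d$ and $\epsilon\ge0$, and put
\[
g_\epsilon(z)=\frac1{s(|z|^2+\epsilon)^{s/2}},\qquad W_\epsilon(z)=\frac{|z|^2}2+g_\epsilon(z),\qquad g=g_0,\quad W=W_0 .
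\]
Proposition~\ref{prop:stable} and Theorem~\ref{thm:uniform} also cover $d=2$, $s=0$, where $g_\epsilon=-\frac12\log(|z|^2+\epsilon)$. A configuration $X=(x_1,\dots,x_n)$ has energy and potential
\[
H(X)=\frac1n\sum_{i<j}W_\epsilon(x_i-x_j),\qquad U_X(y)=\frac1n\sum_{j}W_\epsilon(y-x_j).
\]
The energy $H$ is a constant multiple of the one in~\cite{DS}. For $\epsilon>0$ the method has three steps.

\emph{(1) Forward optimization:} Starting at the training set $X^{(0)}$, take $k$ gradient steps on $H$. That is, $x_i^{(j+1)}=G_j(x_i^{(j)})$ with $G_j=\mathrm{id}-\gamma\nabla U_{X^{(j)}}$. The mean of the points does not change.

\emph{(2) Augmentation:} Draw $y^{(k)}$ from $\sigma$, the uniform law on the solid unit ball about this mean.

\emph{(3) Backward optimization:} Compute $y^{(j)}=G_j^{-1}(y^{(j+1)})$ for $j=k-1,\dots,0$, and return $y^{(0)}$.

We analyze this scheme, with exact inverses, for $s=d-2$ and
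\begin{equation}\label{eq:param}
0<\epsilon\le n^{-3/d},\qquad 0<\gamma\le \epsilon^{d/2}/(4d).
\end{equation}
Then $\gamma\|\nabla^2W_\epsilon\|\le\gamma(1+d\epsilon^{-d/2})\le\frac12$. So $G_j$ is a diffeomorphism of $\R^d$ with a $2$-Lipschitz inverse, and $G_j^{-1}(y)$ minimizes the strongly convex function $\frac12|\cdot-y|^2-\gamma U_{X^{(j)}}$. We write $\nu^{(k)}$ for the law of $y^{(0)}$ given the training set.

The continuous-time version has $\epsilon=0$ and distinct training points $x_i(0)$:
\begin{equation}\label{eq:ode}
\dot x_i=-\nabla_{x_i}H(X),\qquad \dot y_t=-\nabla U_t(y_t),\qquad U_t=U_{X(t)} .
\end{equation}
The second equation is solved from $t=T$ down to $t=0$. A trajectory that reaches a particle moves with it from then on. This is the only possible continuation (Appendix~\ref{app:prelim}), and we call it \emph{capture}. Given the training set, $\nu_T$ is the law of $y_0$, and $p_T$ is the probability that $y_0$ is a training point.

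Throughout, $\mu^{(n)}_t=\frac1n\sum_i\delta_{x_i(t)}$, $\ell=n^{-1/d}$, $\kappa=d-s$, and $\omega$ is the volume of the unit ball. We use total variation $\TV\in[0,1]$, the Wasserstein distance $\W_1$, and its truncated form
\[
\D(\mu,\nu)=\inf\{\E\min(|Y-Z|,1):Y\sim\mu,\ Z\sim\nu\}\le\min(\TV,\W_1),
\]
which metrizes weak convergence.

\section{Theory}
We first state two facts about the forward step, which serve as tools, and then the main results. All proofs are in the appendix.

\subsection{Forward Transport of the Training Set}
The mean-field limit of the particles is
\begin{equation}\label{eq:pde}
\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0,\qquad v_t=-\nabla(W*\mu_t).
\end{equation}
We call a solution \emph{regular} on $[0,T]$ if the following hold uniformly in $t$.
\begin{itemize}
\item The density $\mu_t(x)$ is bounded and continuous in $(t,x)$, its second moment is finite, and $v_t$ is Lipschitz.
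\item If $s\ne d-2$, the density is $C^1$ in $(t,x)$ and $\nabla\mu_t$ is bounded in $L^1\cap L^\infty$.
\item If $s<d-2$, then $|\nabla|^{a/2}\nabla g*\mu_t$ is bounded in $L^{2d/(a-2)}$ for some $a\in(d,d+2)$.
\end{itemize}
Smooth compactly supported solutions are regular. With $\xi_t=\mu_t^{(n)}-\mu_t$, define
\[
F_t=\iint_{x\neq y}g(x-y)\,d\xi_t(x)\,d\xi_t(y),\qquad \bar\xi=\int x\,d\xi_0,\qquad \M_t=F_t+|\bar\xi|^2+C_*\ell^\kappa .
\]
Here $F_t$ is the modulated energy, and the constant $C_*$ is fixed in~\eqref{eq:coercive} so that $\M_t>0$. The first fact is a short consequence of~\cite{Ser,RS,HRS}.

\begin{proposition}\label{prop:mf}
For a regular solution, all large $n$ and any distinct training points,
\[
\sup_{t\le T}\M_t+\frac1n\sum_{i}\int_0^T|\dot x_i-v_t(x_i)|^2\,dt\le C\M_0 .
\]
If the training points are i.i.d.\ with law $\mu_0$, then $\E\M_0\le C\ell^\kappa$.
\end{proposition}

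The constant grows with $T$, so for long horizons we rely on optimality conditions. For $0\le\eta\le1$, call $X$ \emph{$\eta$-stable} if
\[
\max_i|\nabla_{x_i}H(X)|\le\eta\qquad\text{and}\qquad\nabla^2H(X)\succeq-I .
\]
Both conditions can be checked during a run. The second fact is that such a configuration creates almost no field near the unit sphere.

\begin{proposition}\label{prop:stable}
Let $d\ge2$, $s=d-2$ and $0\le\epsilon\le n^{-3/d}$.
\begin{enumerate}
\item[(i)] If $n\ge n_0(d)$, every $\eta$-stable $X$ with mean zero satisfies
\[
\int_{1-2\ell<|y|<1}|\nabla U_X(y)|\,dy\le C_d\,\ell(\ell+\eta).
\]
\item[(ii)] For Lebesgue-almost every training set, the gradient flow converges to a configuration with $\nabla H=0$ and $\nabla^2H\succeq0$. The same holds for gradient descent under~\eqref{eq:param}.
\end{enumerate}
\end{proposition}

\subsection{Backward Transport from the Mean-Field Distribution}
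\begin{theorem}\label{thm:fixed}
Let $0<s<d$ and $T>0$, and let $\mu_t$ be regular on $[0,T]$. Draw the training points i.i.d.\ from $\mu_0$, and draw $y_T$ independently from $\mu_T$. Then
\[
\E\,\D(\nu_T,\mu_0)\to0\qquad\text{as }n\to\infty .
\]
Moreover, the following hold, with constants $c,C>0$ independent of $n$ and the inequalities valid for all large $n$.
\begin{enumerate}
\item[(i)] If $s<d-2$, then
\[
\E p_T\le\E\,\TV(\nu_T,\mu_0)\le Cn^{-\alpha}\log n,\qquad \alpha=\min\Big\{\frac{d-2-s}d,\ \frac{d-s}{2d}\Big\}.
\]
\item[(ii)] If $s=d-2$, then $cn^{-1/d}\le\E\,\W_1(\nu_T,\mu_0)\le Cn^{-1/d}$, and in probability
\[
p_T\longrightarrow1-\int\frac{\mu_0(x)}{1+\omega(e^{dT}-1)\mu_0(x)}\,dx\ \in(0,1).
\]
\item[(iii)] If $s>d-2$, then $p_T\to1$ in probability.
\end{enumerate}
\end{theorem}

Part (ii) is the sharp quantitative form of~\cite[Theorem 5]{DS}. That theorem is stated for training sets converging in $\W_2$. Its proof invokes the mean-field theorem of~\cite{Ser}, which requires $F_0\to0$. Our proof gives the deterministic bound $\W_1(\nu_T,\mu_0)\le C\M_0^{1/2}$, so it covers every sequence with both properties.

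Part (i) shows that the exponent need not grow with the dimension. For $s=1$ and $d\ge5$ the error is $O(n^{-1/2+1/(2d)}\log n)$ in total variation. By (ii) and (iii), convergence in total variation holds \emph{if and only if} $s<d-2$. These are rates for the transport and not for density estimation, because the starting law $\mu_T$ carries information about $\mu_0$. We now remove that information.

\subsection{Backward Transport from the Uniform Distribution}
\begin{theorem}\label{thm:uniform}
Let $d\ge2$, $s=d-2$ and $n\ge2$, and draw the fresh point from $\sigma$. The constant $C_d$ below depends only on $d$.
\begin{enumerate}
\item[(i)] In continuous time, if $0\le\tau\le T$ and $X(t)$ is $\eta$-stable for all $t\in[T-\tau,T]$, then
\[
\TV(\nu_T,\mu_0^{(n)})=1-p_T\le C_d\,(n^{-1/d}+\eta)+e^{-d\tau}.
\]
For Lebesgue-almost every training set, $\limsup_{T\to\infty}\TV(\nu_T,\mu^{(n)}_0)\le C_d\,n^{-1/d}$.
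\item[(ii)] For the discrete algorithm under~\eqref{eq:param} and Lebesgue-almost every training set,
\[
\limsup_{k\to\infty}\D(\nu^{(k)},\mu_0^{(n)})\le C_d\,n^{-1/d}.
\]
\end{enumerate}
\end{theorem}

The theorem does not assume that gradient descent finds a global minimizer, and its proof uses no mean-field limit.

\begin{corollary}\label{cor:minimax}
Let $d\ge3$, and let the training points be i.i.d.\ from any density $\mu_0$ with second moment $m_2<\infty$. In the setting of Theorem~\ref{thm:uniform},
\[
\E\limsup_{k\to\infty}\D(\nu^{(k)},\mu_0)\le C_d\,(1+\sqrt{m_2})\,n^{-1/d},
\]
and likewise for $\nu_T$ as $T\to\infty$. The bound extends to laws without a density if each training point is first moved by an independent uniform vector in $B(0,\ell)$. No estimator has worst-case risk $o(n^{-1/d})$ in $\D$, even over densities on $[0,1]^d$.
\end{corollary}

Thus EFS does carry a uniform law to an arbitrary data distribution, at the best rate possible without smoothness. At $s=d-2$, however, a long run reaches this accuracy by returning training points.

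\section{Related works}
\paragraph{Estimation-free sampling.} The closest work is~\cite{DS}. Adibi et al.~\cite{AJGD} later showed that transformers can approximate an explicit discretization of EFS. They make no claim about recovering the data distribution, and they note that results on continuum minimizers do not settle the behavior of finitely many particles with $\epsilon>0$. We know of no earlier rate for EFS and no guarantee for $s\ne d-2$.

\paragraph{Mean-field limits.} The modulated energy method for these flows is due to Duerinckx~\cite{Due} and Serfaty~\cite{Ser}. Its sharp forms are in~\cite{RS,HRS}, and we take the decomposition of $g$ into scales from~\cite{HRS}. The dissipation term in Proposition~\ref{prop:mf} appears in~\cite{Ser} and is exploited in~\cite{JQWZ}. These works control the particles themselves, whereas we need an additional point that runs backward into their singularities. The explicit evolution of the density along Coulomb characteristics is classical; see~\cite{BLL}. For global energy minimizers, separation at scale $n^{-1/d}$ is well known~\cite{PS}.

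\paragraph{Gravitational allocation.} Fixed point charges in a uniform background have basins of attraction of equal volume. This underlies the allocations of Nazarov, Sodin and Volberg~\cite{NSV}, following Sodin and Tsirelson, and those of~\cite{CPPR,HPZ}. Lemma~\ref{lem:volume} adapts this idea, and the use of Liouville's formula, to moving charges. In EFS the basins do not tile the sampling region, and Proposition~\ref{prop:stable} is needed to control the mismatch.

\paragraph{Memorization.} Diffusion models driven by the exact empirical score return training points~\cite{Pid,SBS}. For EFS at a fixed horizon, Theorem~\ref{thm:fixed} shows that the analogous behavior depends on the exponent.

\section{Future works}
\paragraph{Optimization.} Theorem~\ref{thm:uniform}(i) certifies a finite run, but we have no a priori bound on the time needed to reach stability. Such a bound would require quantitative escape from saddle points.

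\paragraph{Potential theory.} We prove no rate for $s>d-2$, and we have not optimized the dependence of the constants on $d$.

\paragraph{Generating new samples.} For $s<d-2$, EFS avoids copying at a fixed horizon. It remains open whether this persists, together with convergence, from a starting law that does not depend on $\mu_0$.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{AJGD} A. Adibi, A. Jafari, M. Ghavamzadeh, H. Daneshmand. Transformers as in-context samplers: from closed-form diffusion to estimation-free sampling. arXiv:2609.08981.
\bibitem{BLL} A. Bertozzi, T. Laurent, F. L\'eger. Aggregation and spreading via the Newtonian potential: the dynamics of patch solutions. \emph{Math. Models Methods Appl. Sci.} 22, 2012.
\bibitem{CPPR} S. Chatterjee, R. Peled, Y. Peres, D. Romik. Gravitational allocation to Poisson points. \emph{Ann. of Math.} 172, 2010.
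\bibitem{DS} H. Daneshmand, A. Soleymani. Data generation without function estimation. arXiv:2507.08239.
\bibitem{Due} M. Duerinckx. Mean-field limits for some Riesz interaction gradient flows. \emph{SIAM J. Math. Anal.} 48, 2016.
\bibitem{FG} N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{HRS} E. Hess-Childs, M. Rosenzweig, S. Serfaty. A sharp commutator estimate for all Riesz modulated energies. arXiv:2511.13461.
\bibitem{HPZ} N. Holden, Y. Peres, A. Zhai. Gravitational allocation for uniform points on the sphere. arXiv:1704.08238.
\bibitem{JQWZ} N. Jiang, Z. Qiao, J. Wu, J. Zhang. Quantitative mean-field limits for repulsive Coulomb flows at bounded density and Riesz weak--strong stability. arXiv:2608.16655.
\bibitem{Lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
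\bibitem{NSV} F. Nazarov, M. Sodin, A. Volberg. Transportation to random zeroes by the gradient flow. \emph{Geom. Funct. Anal.} 17, 2007.
\bibitem{NB} J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50, 2022. arXiv:1902.01778.
\bibitem{PS} M. Petrache, S. Serfaty. Next order asymptotics and renormalized energy for Riesz interactions. \emph{J. Inst. Math. Jussieu} 16, 2017.
\bibitem{Pid} J. Pidstrigach. Score-based generative models detect manifolds. \emph{NeurIPS}, 2022.
\bibitem{RS} M. Rosenzweig, S. Serfaty. Sharp commutator estimates of all order for Coulomb and Riesz modulated energies. arXiv:2407.15650.
\bibitem{SBS} C. Scarvelis, H. S\'aez de Oc\'ariz Borde, J. Solomon. Closed-form diffusion models. arXiv:2310.12395.
\bibitem{Ser} S. Serfaty, with an appendix by M. Duerinckx and S. Serfaty. Mean field limit for Coulomb-type flows. \emph{Duke Math. J.} 169, 2020.
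\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Preliminaries}\label{app:prelim}
\paragraph{Notations.} In Appendices~\ref{app:prelim} and~\ref{app:fixed}, constants may depend on $d,s,T$ and the regular solution, but not on $n$. We put $M=\sup_t\|\mu_t\|_\infty$. The flow of $v$ from time $t$ to time $u$ is $\Theta_{t,u}$. It is uniformly Lipschitz and transports $\mu_t$ to $\mu_u$. By Gr\"onwall's inequality, every absolutely continuous path $w$ satisfies
\begin{equation}\label{eq:gronwall}
|w_u-\Theta_{t,u}(w_t)|\le C\Big|\int_t^u|\dot w_{t'}-v_{t'}(w_{t'})|\,dt'\Big|,\qquad t,u\in[0,T].
\end{equation}

\paragraph{Capture.} Fix a training set and let $\epsilon=0$. Since $H$ decreases, the particles stay bounded and separated. Near a particle, $z=y_t-x_i(t)$ obeys
\begin{equation}\label{eq:local}
\dot z=\frac{z}{n|z|^{s+2}}+O(|z|),
\end{equation}
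where the implied constant depends on the training set. So forward trajectories never hit a particle. They define smooth injective maps $\Phi_{t,u}$, $t\le u$, on the complement of $X(t)$. Liouville's formula gives
\begin{equation}\label{eq:liouville}
\det\nabla\Phi_{t,u}=\exp\Big(-\int_t^u\Delta U_{t'}\circ\Phi_{t,t'}\,dt'\Big),\qquad
\Delta U_t(y)=d+\frac{2-\kappa}n\sum_j|y-x_j(t)|^{-s-2}.
\end{equation}
By~\eqref{eq:local}, a backward trajectory either avoids the particles, or reaches one along a path of finite length and cannot leave it. We call it \emph{free} at time $t$ if $y_t$ is not a particle. If $y_T$ has density $\pi$, the law of $y_t$ consists of atoms at the particles and a free part with density $(\pi\circ\Phi_{t,T})\det\nabla\Phi_{t,T}$.

\begin{lemma}\label{lem:volume}
Let $s=d-2$. For each $i$ and $t\le T$, the set $\{y_T:y_t=x_i(t)\}$ has volume $\frac\omega n(1-e^{-d(T-t)})$.
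\end{lemma}
\begin{proof}
For small $b$, by~\eqref{eq:local}, backward trajectories cross the moving sphere $|z|=b$ transversally and inward, hence at most once. So $\{y_T:|y_t-x_i(t)|\le b\}$ is the disjoint union of $\bar B(x_i(T),b)$ and the image of the injective map
\[
[t,T)\times\mathbb S^{d-1}\ni(u,\theta)\mapsto\Phi_{u,T}(x_i(u)+b\theta).
\]
Here $\Delta U=d$, so this map has Jacobian $e^{-d(T-u)}b^{d-1}\dot z\cdot\theta=e^{-d(T-u)}(1/n+O(b^d))$. Integrate, using $|\mathbb S^{d-1}|=d\omega$, and let $b\downarrow0$.
\end{proof}

\paragraph{Decomposition into scales.} Let $\phi_b$ be the centered Gaussian density with covariance $b^2I$. By homogeneity, $g=c\int_0^\infty b^{\kappa-1}\phi_b\,db$. Write $g=g^<+g^>$ for the parts $b<\ell$ and $b\ge\ell$. Direct integration gives
\begin{equation}\label{eq:near}
g^<\ge0,\qquad\|g^<\|_1+\frac{g^>(0)}n\le C\ell^\kappa,\qquad|\nabla g^<(z)|\le C|z|^{-s-1}e^{-|z|^2/4\ell^2}.
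\end{equation}
In the contribution of $g^<$ to $F_t$, only the cross term is negative, and it is at least $-2M\|g^<\|_1$. Restoring the diagonal for $g^>$ costs $g^>(0)/n$. We can therefore fix $C_*$ so that
\begin{equation}\label{eq:coercive}
0\le\iint g^>(x-y)\,d\xi_t\,d\xi_t\le\M_t-|\bar\xi|^2-\ell^\kappa .
\end{equation}
The Fourier transform $\widehat{g^>}(w)=c\int_\ell^\infty u^{\kappa-1}e^{-u^2|w|^2/2}du$ is positive, which explains the first inequality. For $b\ge\ell$, restricting to $u\in[b,\sqrt2b]$ gives $\widehat{g^>}\ge c'b^\kappa\widehat\phi_b^{\,2}$. For $\kappa\le2$, the bound $u^{\kappa-1}\le\ell^{\kappa-2}u$ gives $|w|^2\widehat{g^>}\le C\ell^{\kappa-2}$. By Plancherel's theorem,
\begin{equation}\label{eq:far}
\|\phi_b*\xi_t\|_2^2\le Cb^{-\kappa}\M_t\quad(b\ge\ell),\qquad
\|\nabla g^>*\xi_t\|_2^2\le C\ell^{\kappa-2}\M_t\quad(\kappa\le2).
\end{equation}

\paragraph{The commutator estimate.} We use the following result. For a bounded probability density $\mu_t$, distinct points, large $n$ and a Lipschitz vector field $u$,
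\begin{equation}\label{eq:comm}
\Big|\iint_{x\ne y}(u(x)-u(y))\cdot\nabla g(x-y)\,d\xi_t\,d\xi_t\Big|\le C\,N(u)\,(F_t+C\ell^\kappa).
\end{equation}
For $s\ge d-2$ it holds with $N(u)=\|\nabla u\|_\infty$ \cite[Theorem 1.1]{RS}. For $s<d-2$ it holds with $N(u)=\|\nabla u\|_\infty+\||\nabla|^{a/2}u\|_{2d/(a-2)}$, for any $a\in(d,d+2)$ \cite[Theorem 1.1]{HRS}. The constants depend only on $d,s,a,M$.

\begin{proof}[Proof of Proposition~\ref{prop:mf}]
The means of $\mu_t$ and $\mu_t^{(n)}$ are conserved. Hence $\dot x_i=v_t(x_i)+\bar\xi-a_i$, where
\[
a_i=\frac1n\sum_{j\ne i}\nabla g(x_i-x_j)-\nabla(g*\mu_t)(x_i)=\frac n2\nabla_{x_i}F_t .
\]
Differentiating as in~\cite[Lemma 2.1]{Ser}, and separating the common transport by $v_t$ from the remaining velocity, we get
\[
\dot F_t=\iint_{x\ne y}(v_t(x)-v_t(y))\cdot\nabla g(x-y)\,d\xi_t\,d\xi_t+\frac2n\sum_ia_i\cdot(\bar\xi-a_i).
\]
The affine part of $v_t$ contributes $sF_t$ to the double integral, and~\eqref{eq:comm} applies to the rest. Also $2a_i\cdot(\bar\xi-a_i)\le|\bar\xi|^2-|\bar\xi-a_i|^2$. Thus
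\[
\dot\M_t+\frac1n\sum_i|\dot x_i-v_t(x_i)|^2\le C\M_t,
\]
and Gr\"onwall's inequality gives the first claim. For i.i.d.\ points, $\E F_0=-\frac1n\iint g\,d\mu_0\,d\mu_0\le0$ and $\E|\bar\xi|^2\le C/n\le C\ell^\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
By Proposition~\ref{prop:mf}, we may replace $\M_t$ by $\M_0$ in~\eqref{eq:far}. Away from the particles, the error in the velocity field is
\[
\mathcal R_t:=-\nabla U_t-v_t=\bar\xi-\nabla(g*\xi_t).
\]

\subsection{The case $s<d-2$}
Put $f_t=(\mu_t\circ\Phi_{0,t})\det\nabla\Phi_{0,t}$. Then $f_0=\mu_0$, and $f_T$ is the density of the free part of $\nu_T$. Since $\nabla^2g$ is locally integrable, $v_t$ is $C^1$ and~\eqref{eq:pde} holds pointwise. Therefore
\[
\partial_tf_t=\big(\operatorname{div}(\mu_t\mathcal R_t)\circ\Phi_{0,t}\big)\det\nabla\Phi_{0,t}.
\]
Integrate and change variables by the injective map $\Phi_{0,t}$. As $\mu_0$ has no atoms,
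\begin{equation}\label{eq:duhamel}
p_T\le\TV(\nu_T,\mu_0)=\int(\mu_0-f_T)_+\le\int_0^T\!\!\int\Big(|\nabla\mu_t|\big(|\bar\xi|+|\nabla g*\xi_t|\big)+\mu_t|\Delta g*\xi_t|\Big)dx\,dt .
\end{equation}
Let $\psi$ be $\mu_t$ or $|\nabla\mu_t|$, and let $j\in\{1,2\}$. We claim that
\[
\int\psi\,|\nabla^j\phi_b*\xi_t|\le
\begin{cases}
Cb^{-j},&b\le2\ell,\\
Cb^{-j-\kappa/2}\min(1,b^{-d/2})\,\M_0^{1/2},&b>2\ell .
\end{cases}
\]
The first bound follows from $\|\nabla^j\phi_b\|_1=Cb^{-j}$. For the second, write $\nabla^j\phi_b*\xi_t=\nabla^j\phi_{b/\sqrt2}*(\phi_{b/\sqrt2}*\xi_t)$. Estimate this in $L^2$ and in $L^\infty$ by Young's inequality and~\eqref{eq:far}, and use $\psi\in L^2\cap L^1$.

Now integrate against $b^{\kappa-1}db$. The integral converges at $0$ because $\kappa>2$, and at infinity because $\kappa<d$. So~\eqref{eq:duhamel} gives
\[
\TV(\nu_T,\mu_0)\le C\ell^{\kappa-2}+C\M_0^{1/2}(1+\ell^{\kappa/2-2})\log n .
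\]
Since $\E\M_0^{1/2}\le C\ell^{\kappa/2}$, the expectation is at most $C(\ell^{\kappa-2}+\ell^{\kappa/2})\log n$. \qed

\subsection{The case $s=d-2$}
\emph{Step I. Upper bound.} Condition on the training set. By~\eqref{eq:near} and~\eqref{eq:far}, $\|\nabla g^<*\xi_t\|_1\le C\ell$ and $\|\nabla g^>*\xi_t\|_2\le C\M_0^{1/2}$. Also $\ell,|\bar\xi|\le\M_0^{1/2}$. Hence
\begin{equation}\label{eq:fielderr}
\int\psi\,|\mathcal R_t|\le C(\|\psi\|_1+\|\psi\|_\infty)\,\M_0^{1/2}\qquad\text{for all }\psi\ge0 .
\end{equation}
By~\eqref{eq:liouville}, the free part of the law of $y_t$ has density at most $M$. By Lemma~\ref{lem:volume}, each atom has mass at most $M\omega/n$. Thus
\[
\E|\dot y_t-v_t(y_t)|\le C\M_0^{1/2}+\frac{M\omega}n\sum_i|\dot x_i-v_t(x_i)| .
\]
The point $\Theta_{T,0}(y_T)$ has law $\mu_0$. By~\eqref{eq:gronwall}, Cauchy--Schwarz and Proposition~\ref{prop:mf},
\[
\W_1(\nu_T,\mu_0)\le\E|y_0-\Theta_{T,0}(y_T)|\le C\M_0^{1/2}.
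\]
Averaging over the training set gives the upper bound.

\emph{Step II. The probability of copying.} It suffices to consider training sets with $\M_0\to0$. We have $1-p_T=\int f$, where $f=e^{-dT}\mu_T\circ\Phi_{0,T}$. Fix $R$. The image of Lebesgue measure on $B(0,R)$ under $\Phi_{0,t}$ has density at most $e^{dT}$. So~\eqref{eq:gronwall} and~\eqref{eq:fielderr} give $\Phi_{0,T}\to\Theta_{0,T}$ in $L^1(B(0,R))$. Since $\mu_T$ is bounded and continuous, $f\to e^{-dT}\mu_T\circ\Theta_{0,T}$ in $L^1(B(0,R))$. By Step~I the first moment of $\nu_T$ is bounded, so $\int_{|y|>R}f\le C/R$. Hence
\[
1-p_T\to\int e^{-dT}\mu_T\circ\Theta_{0,T}.
\]
Let $J_t=\det\nabla\Theta_{0,t}$. Almost everywhere, $(\mu_t\circ\Theta_{0,t})J_t=\mu_0$. Since $\Delta g=-d\omega\delta_0$, we have $\operatorname{div}v_t=d(\omega\mu_t-1)$, and so $\dot J_t=d(\omega\mu_0-J_t)$. It follows that $e^{dT}J_T=1+\omega(e^{dT}-1)\mu_0$. The integrand above is $\mu_0/(e^{dT}J_T)$, as claimed.

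\emph{Step III. Lower bound.} Put $b=(p_T/(2M\omega n))^{1/d}$. The $b$-neighborhood of the training set has $\mu_0$-mass at most $p_T/2$. So every coupling moves mass at least $p_T/2$ over a distance at least $b$, and $\W_1(\nu_T,\mu_0)\ge c\,p_T^{1+1/d}\ell$. By Step~II, $p_T$ has a positive limit in probability. \qed

\subsection{The case $s>d-2$}
Here $0<\kappa<2$. By Markov's inequality, $\M_0\le A\ell^\kappa$ with probability at least $1-C/A$. It therefore suffices to fix $A$, take any deterministic sequence of training sets with $\M_0\le A\ell^\kappa$, and prove that $p_T\to1$ and $\D(\nu_T,\mu_0)\to0$. Only $y_T$ is random below, and constants may depend on $A$.

Put $\Lambda=\log n$, $t_1=T-\Lambda\ell^{2-\kappa}$ and $I=[t_1,T]$, so that $|I|\to0$. Let $z_t=\Theta_{T,t}(y_T)$. Let $t_*$ be the capture time if it lies in $I$, and $t_1$ otherwise. We show that $y_t$ stays close to $z_t$ until it is captured, that this happens during $I$, and that the capturing particle follows the mean-field flow.

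While $y_t$ is free, the map $y_T\mapsto y_t$ has Jacobian $J_t=\exp\int_t^T\Delta U_u(y_u)\,du\ge1$. By a change of variables,
\begin{equation}\label{eq:occupation}
\E\big[\mathbf 1_{\{\text{free at }t\}}J_t\,\psi(y_t)\big]\le M\int\psi\qquad\text{for all }\psi\ge0 .
\end{equation}

\emph{Step I. The path before capture.} For $t>t_*$,
\[
|\mathcal R_t(y_t)|\le|\bar\xi|+|\nabla g^>*\xi_t|(y_t)+\|g^<*\nabla\mu_t\|_\infty+\frac1n\sum_j|\nabla g^<(y_t-x_j)| .
\]
By~\eqref{eq:near}, \eqref{eq:far} and~\eqref{eq:occupation}, the expectation of the first three terms on $\{t>t_*\}$ is at most $C(\ell^{\kappa/2}+\ell^{\kappa-1}+\ell^\kappa)\le C\ell^{\kappa-1}$.

The last term need not be integrable in space, so we compare it with the growth of $J_t$. Let $q=1/(s+1)$. Considering $\varrho\le\ell J^{-q}$ and $\varrho>\ell J^{-q}$ separately shows that
\[
\varrho^{-s-1}\le\ell J^{-q}\varrho^{-s-2}+J\ell^{-s-1}\qquad(\varrho,J>0).
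\]
By~\eqref{eq:liouville} and~\eqref{eq:near}, the last term is therefore at most
\[
C\ell J_t^{-q}\Delta U_t(y_t)+CJ_t\,\frac{\ell^{-s-1}}n\sum_je^{-|y_t-x_j|^2/4\ell^2}.
\]
The first summand equals $(C\ell/q)\,\partial_tJ_t^{-q}$, so its integral over $(t_*,T]$ is at most $C\ell/q$. By~\eqref{eq:occupation}, the second has expectation at most $C\ell^{\kappa-1}$ on $\{t>t_*\}$. Since $|I|\ell^{\kappa-1}=\Lambda\ell$, inequality~\eqref{eq:gronwall} gives
\begin{equation}\label{eq:short}
\E\sup_{t_*\le t\le T}|y_t-z_t|\le C\Lambda\ell .
\end{equation}

\emph{Step II. Capture occurs during $I$.} Let $S$ be the event that $y_{t_1}$ is free, and put $b=\Lambda^{1/4}\ell$. From $\phi_b(z)\le Cb^{2-\kappa}|z|^{-s-2}$ and~\eqref{eq:liouville} we get $\Delta U_t\ge cb^{\kappa-2}\phi_b*\mu_t^{(n)}$. Also $|I|b^{\kappa-2}\ge\Lambda^{1/2}$. So on $S$,
\[
\log J_{t_1}\ge c\Lambda^{1/2}Q,\qquad Q=\frac1{|I|}\int_I\phi_b*\mu^{(n)}_t(y_t)\,dt .
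\]
By~\eqref{eq:far}, \eqref{eq:occupation}, \eqref{eq:short} and the bound on $\nabla\mu_t$,
\[
\E\,\mathbf 1_S|Q-\mu_T(y_T)|\le C(\ell/b)^{\kappa/2}+Cb+C\Lambda\ell+\E\sup_{t\in I}|\mu_t(z_t)-\mu_T(z_T)|\to0 .
\]
Since $\mu_T(y_T)>0$ almost surely, $\Prob(S,\,J_{t_1}\le N)\to0$ for every $N$. On the other hand, \eqref{eq:occupation} gives $\Prob(S,\,J_{t_1}>N,\,|y_{t_1}|\le R)\le M\omega R^d/N$. Finally, $\mathbf 1_S|y_{t_1}-y_T|\to0$ in probability by~\eqref{eq:short}. Together,
\[
\limsup_{n\to\infty}\Prob(S)\le M\omega R^d/N+\mu_T(|y|\ge R-1).
\]
Let $N\to\infty$ and then $R\to\infty$. This gives $\Prob(S)\to0$, and so $p_T\to1$.

\emph{Step III. The path after capture.} Call $i$ \emph{bad} if $\int_0^T|\dot x_i-v_t(x_i)|\,dt>\ell^{\kappa/4}$, and put $\lambda_i=\int_I|\dot x_i-v_t(x_i)|\,dt$. By Proposition~\ref{prop:mf}, the fraction of bad indices is at most $C\ell^{\kappa/2}$, and $\frac1n\sum_i\lambda_i^2\le C|I|\ell^\kappa=C\Lambda\ell^2$.

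By Steps I and II, with probability tending to one, some particle $i$ captures the trajectory at time $t_*$, with $|x_i(t_*)-z_{t_*}|\le\Lambda^2\ell$. Then $y_T$ lies within $C\Lambda^2\ell$ of the curve $I\ni t\mapsto\Theta_{t,T}(x_i(t))$. By~\eqref{eq:gronwall} this curve has length at most $C\lambda_i$, so the neighborhood has volume at most $C\Lambda^{2d}(1+\lambda_i/\ell)/n$. By Cauchy--Schwarz, the neighborhoods with bad $i$ have total $\mu_T$-mass at most $C\Lambda^{2d+1/2}\ell^{\kappa/4}\to0$.

If $i$ is not bad, \eqref{eq:gronwall} gives $|y_0-z_0|\le C(\Lambda^2\ell+\ell^{\kappa/4})$. Thus $|y_0-z_0|\to0$ in probability. Since $z_0\sim\mu_0$, we conclude that $\D(\nu_T,\mu_0)\to0$. \qed

\section{Proof of Proposition~\ref{prop:stable}}\label{app:stable}
From now on $s=d-2$, constants depend only on $d$ unless stated otherwise, and configurations have mean zero. We use
\[
\nabla g_\epsilon(z)=-\frac{z}{(|z|^2+\epsilon)^{d/2}},\qquad\Delta g_\epsilon(z)=-\frac{d\epsilon}{(|z|^2+\epsilon)^{d/2+1}},
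\]
together with $|\nabla^3g_\epsilon(z)|\le C|z|^{-d-1}$ and $|\nabla g_\epsilon(z)-\nabla g(z)|\le C\epsilon|z|^{-d-1}$.

The following lemma turns a bound on the field on an unknown support into a bound in the unit ball.

\begin{lemma}\label{lem:ball}
Let $R\ge1$, and let $\rho$ be a bounded probability density that vanishes outside a compact set $K\subset\bar B(0,R)$. Put $P=|y|^2/2+g*\rho$. If $|\nabla P|\le\delta$ on $K$, then for each $0<t\le1$ the average of $|\nabla P|$ over $\{|y|=t\}$ is at most $C(d,R)\,\delta$.
\end{lemma}
\begin{proof}
The function $P$ belongs to $C^1\cap W^{2,2}_{\mathrm{loc}}$. Write $y=t\theta$, let $\langle\cdot\rangle$ be the average over $\theta\in\mathbb S^{d-1}$, and put $h=g*\rho-g$.

\emph{Step I. Angular derivatives.} Each function $y_j\partial_kP-y_k\partial_jP$ is continuous, is harmonic off $K$, tends to zero at infinity, and is bounded by $R\delta$ on $K$. By the maximum principle it is bounded by $R\delta$ everywhere. Hence $|\nabla_\theta h|=|\nabla_\theta P|\le C\delta$.

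For $t>R$, the function $h$ is harmonic, and $\langle h\rangle=0$ by Newton's theorem. So $|h|\le C\delta$ there. The interior gradient estimate gives $|\nabla h|\le C\delta$ at $t=2R$.

\emph{Step II. The radial derivative.} We use a Rellich-type identity. Put
\[
m=t^{d-1}\partial_th=t^{d-1}\partial_tP+1-t^d,\qquad q(t)=\langle|\nabla_\theta h|^2\rangle\le C\delta^2 .
\]
For $t>0$ the equation $\Delta h=-d\omega\rho$ reads $\partial_tm+t^{d-3}\Delta_\theta h=-d\omega t^{d-1}\rho$. Multiply by $2m$, average over $\theta$ and integrate over $1\le t\le2R$. The computation is justified by smooth approximation in $W^{2,2}$, and it gives
\[
N^2:=\langle m^2\rangle_{t=1}=\langle m^2\rangle_{t=2R}-\int_1^{2R}t^{2d-4}q'(t)\,dt+2\int_{|y|>1}m\rho\,dy .
\]
The first term is $O(\delta^2)$ by Step I. So is the second, after an integration by parts. On $K\cap\{|y|>1\}$ we have $m\le R^{d-1}\delta$, because $1-t^d\le0$. The divergence theorem on the unit ball gives $\int_{|y|>1}\rho=\langle\partial_tP\rangle_{t=1}=\langle m\rangle_{t=1}\le N$. Hence $N^2\le C\delta^2+C\delta N$, and $N\le C\delta$. With Step I, this proves the lemma for $t=1$.

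\emph{Step III. Smaller spheres.} The function $(|\nabla P|-\delta)_+$ is continuous and nonnegative. It vanishes on $K$, and it is subharmonic off $K$ because $\nabla P$ is harmonic there. It is therefore subharmonic on $\R^d$, and its spherical averages increase with $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}(i)]
Write $U=U_X$. For $n\ge n_0$ we have $\epsilon\le\ell^3\le\ell^2/18$.

\emph{Step I. Separation.} The $i$th diagonal block of $\nabla^2H$ is $A_i=\frac1n\sum_{j\ne i}\nabla^2W_\epsilon(x_i-x_j)$, and its trace is at most $d$. Since $A_i+I\succeq0$, we get $\|A_i+I\|\le2d$. The off-diagonal blocks $-\frac1n\nabla^2W_\epsilon(x_i-x_j)$ of the positive semidefinite matrix $\nabla^2H+I$ then have norm at most $2d$ too.

In directions orthogonal to $z$, the matrix $\nabla^2W_\epsilon(z)$ has eigenvalue $1-(|z|^2+\epsilon)^{-d/2}$. Therefore $|x_i-x_j|^2+\epsilon\ge(3dn)^{-2/d}\ge\ell^2/6$, and so $|x_i-x_j|\ge\ell/3$. Counting points in dyadic shells gives, for $p>d$, $c>0$ and every $y$,
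\begin{equation}\label{eq:packing}
\frac1n\sum_{j:\,|y-x_j|\ge c\ell}|y-x_j|^{-p}\le C_{c,p}\,\ell^{d-p}.
\end{equation}

\emph{Step II. The field near a particle.} Put $V_i=U-\frac1ng_\epsilon(\cdot-x_i)$. Then $\nabla V_i(x_i)=\nabla_{x_i}H$ and $\nabla^2V_i(x_i)=A_i+I/n$. By~\eqref{eq:packing}, $|\nabla^3V_i|\le C/\ell$ on $B(x_i,\ell/6)$. So there is $L=L(d)$ such that
\begin{equation}\label{eq:Vi}
\|\nabla^2V_i\|\le L,\qquad|\nabla V_i|\le\eta+L\ell\qquad\text{on }B(x_i,\ell/6).
\end{equation}
Fix $c_0=c_0(d)\le1/24$ with $(2c_0^2)^{-d/2}\ge L+1$. Put $r=c_0\ell$ and $B_i=B(x_i,r)$, and enlarge $n_0$ so that $\epsilon\le r^2$.

\emph{Step III. Smearing the charges.} Let $\rho$ be the uniform probability density on $K=\bigcup_i\bar B_i$, and let $P$ be as in Lemma~\ref{lem:ball}. By Newton's theorem, the charge smeared over $B_i$ creates the field of a point charge outside $B_i$. Inside $B_i$ its field has size at most $r^{1-d}/n\le C\ell$. By~\eqref{eq:packing}, replacing $g_\epsilon$ by $g$ for the particles at distance at least $r$ changes the field by at most $C\epsilon/\ell\le C\ell$. Thus
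\[
|\nabla U-\nabla P|\le C\ell\ \text{ off }\bigcup_iB_i,\qquad|\nabla V_i-\nabla P|\le C\ell\ \text{ on }\bar B_i .
\]
By~\eqref{eq:Vi}, $|\nabla P|\le\delta:=\eta+C\ell$ on $K$. Since $\rho\le C$ and $\rho$ has mass one, $|\nabla P(y)-y|\le C$ everywhere. So $K\subset\bar B(0,R)$ with $R=R(d)$, and
\begin{equation}\label{eq:growth}
|\nabla U(y)-y|\le C\qquad\text{off }\bigcup_iB_i .
\end{equation}
Finally,
\[
|\nabla U|\le|\nabla P|+C\ell+\frac1n\sum_i|y-x_i|^{1-d}\mathbf 1_{B_i}.
\]
Integrate over the shell $1-2\ell<|y|<1$. By Lemma~\ref{lem:ball}, the first two terms give at most $C\ell(\eta+\ell)$. By separation, at most $C\ell^{1-d}$ balls $B_i$ meet the shell. Each contributes at most $d\omega r/n\le C\ell^{d+1}$, for a total of $C\ell^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}(ii)]
Work on the space of configurations with mean zero, and with distinct points if $\epsilon=0$. There $H$ is real analytic with compact sublevel sets. Under~\eqref{eq:param} we have $\gamma\|\nabla^2H\|\le\frac12$, because $\frac1n\sum_{i<j}|w_i-w_j|^2\le\sum_i|w_i|^2$. So each gradient step lowers $H$ by at least $\frac34|\nabla H|$ times the length of the step.

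By \L ojasiewicz's theorem and its discrete form~\cite{AMA}, precompact gradient trajectories of an analytic function converge, and so do bounded iterates with this descent property. The limit $X^*$ is a critical point.

For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set~\cite{Lee}. Apply this to the time-one map of the flow and to the gradient step. Their derivatives at $X^*$ are $e^{-\nabla^2H}$ and $I-\gamma\nabla^2H$. Hence $\nabla^2H(X^*)\succeq0$ for almost every starting configuration. Translation invariance and Fubini's theorem remove the restriction on the mean.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}
The inequalities are trivial for bounded $n$, so we assume $n\ge n_0(d)$ when proving them. Fix a smooth function $0\le\chi\le1$ with $\chi=1$ on $\{|y|\le1-2\ell\}$, $\chi=0$ on $\{|y|\ge1-\ell\}$ and $|\nabla\chi|\le2/\ell$. Every measurable set $A$ satisfies
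\begin{equation}\label{eq:cutoff}
\sigma(A)\le2d\ell+\frac1\omega\int_A\chi .
\end{equation}

\subsection{Continuous time}
The density of $\sigma$ is at most $1/\omega$. By Lemma~\ref{lem:volume}, each training point is returned with probability at most $1/n$. Hence $\TV(\nu_T,\mu_0^{(n)})=1-p_T$.

Put $t_0=T-\tau$. Let $A$ be the image of $\Phi_{t_0,T}$, that is, the set of $y_T$ that are still free at time $t_0$. Then $1-p_T\le\sigma(A)$. The Jacobian of $\Phi_{t_0,t}$ is $e^{-d(t-t_0)}$. Differentiating $\chi$ along trajectories and changing variables gives
\[
\int_A\chi=e^{-d\tau}\int\chi\circ\Phi_{t_0,T}\le e^{-d\tau}\int\chi+\int_{t_0}^Te^{-d(T-t)}\int|\nabla\chi|\,|\nabla U_t|\,dy\,dt .
\]
By Proposition~\ref{prop:stable}(i), the right side is at most $\omega e^{-d\tau}+C(\ell+\eta)$. With~\eqref{eq:cutoff}, this proves the first claim.

By Proposition~\ref{prop:stable}(ii), for almost every training set $X(t)$ is $\ell$-stable for all $t$ beyond some $t_0$. Taking $\tau=T-t_0\to\infty$ proves the second claim. \qed

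\subsection{The discrete algorithm}
Assume that $X^{(k)}\to X^*$ as in Proposition~\ref{prop:stable}(ii). Then $X^{(k)}$ is $1$-stable for all $k\ge k_0$. Let $U,V_i,B_i$ be the objects of Appendix~\ref{app:stable} for $X^*$, and put $G=\mathrm{id}-\gamma\nabla U$.

\emph{Step I. Basins.} For $|z|\le r$,
\[
G(x_i^*+z)-G(x_i^*)=\Big(1+\frac{\gamma}{n(|z|^2+\epsilon)^{d/2}}\Big)z-\gamma\big(\nabla V_i(x_i^*+z)-\nabla V_i(x_i^*)\big).
\]
By~\eqref{eq:Vi} and the choice of $c_0$, this vector has length at least $(1+\gamma)|z|$. Since $G$ is a homeomorphism fixing $x_i^*$, it follows that $G(B_i)\supset B_i$. The sets $\Omega_i=\bigcup_{m\ge0}G^m(B_i)$ are increasing unions, and so they are pairwise disjoint. The same argument applies to $G_j$ for $j\ge k_0$ and gives
\begin{equation}\label{eq:contract}
|y^{(j+1)}-x_i^{(j+1)}|<r\quad\Longrightarrow\quad|y^{(j)}-x_i^{(j)}|\le\frac{|y^{(j+1)}-x_i^{(j+1)}|}{1+\gamma}.
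\end{equation}
Fix $y\in\Omega_i$ and $m$ with $G^{-m}(y)\in B_i$, and start the backward pass at $y^{(k)}=y$. Since $G_j^{-1}\to G^{-1}$ uniformly, $|y^{(k-m)}-x_i^{(k-m)}|<r$ for large $k$. Apply~\eqref{eq:contract} down to step $k_0$, and then the $2$-Lipschitz bound on the remaining inverses. This gives
\begin{equation}\label{eq:limit}
|y^{(0)}-x_i^{(0)}|\le2^{k_0}(1+\gamma)^{-(k-m-k_0)}r\to0\qquad\text{as }k\to\infty .
\end{equation}

\emph{Step II. No basin is too large.} By~\eqref{eq:packing} with $p=d+2$ and $\epsilon\le\ell^3$, there is $\beta=C\ell\le\frac12$ such that $\Delta U\ge d(1-\beta)$ off $\bigcup_jB_j$, and $\Delta V_i\ge d(1-\beta)$ on $B_i$. Put $\vartheta=\gamma d(1-\beta)$. The eigenvalues of $\nabla G$ are positive, so
\begin{equation}\label{eq:det}
\det\nabla G\le e^{-\gamma\Delta U}\le e^{-\vartheta}\qquad\text{off }\bigcup_jB_j .
\end{equation}
The complement of $\bigcup_jB_j$ is mapped into itself by $G$, and it contains $S_i=G(B_i)\setminus B_i$. As $\Omega_i=B_i\cup\bigcup_{m\ge0}G^m(S_i)$, we get
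\[
|\Omega_i|\le|B_i|+\frac{|S_i|}{1-e^{-\vartheta}}\le|B_i|+\Big(1+\frac1\vartheta\Big)|S_i| .
\]
On $\partial B_i$, the map $G$ agrees with
\[
\widetilde G(y)=y-\gamma\nabla V_i(y)+\gamma\lambda(y-x_i^*),\qquad\lambda=\frac1{n(r^2+\epsilon)^{d/2}}\le c_0^{-d}.
\]
The integral of a Jacobian determinant depends only on the boundary values. Therefore
\[
|G(B_i)|=\int_{B_i}\det\nabla\widetilde G=\int_{B_i}\big(1+\gamma d\lambda-\gamma\Delta V_i+O(\gamma^2)\big).
\]
Both $\lambda|B_i|$ and $|B_i|$ are at most $\omega/n$, so $|S_i|\le\gamma d\omega/n-\vartheta|B_i|+C\gamma^2/n$. By~\eqref{eq:param}, $\gamma\le\ell^3$. Hence
\begin{equation}\label{eq:basin}
\sigma(\Omega_i)\le\frac{|\Omega_i|}\omega\le\frac1{n(1-\beta)}+\frac{C\gamma}n\le\frac{1+C\ell}n .
\end{equation}

\emph{Step III. The basins nearly cover the ball.} The set $A=\R^d\setminus\bigcup_i\Omega_i$ satisfies $G(A)=A$ and avoids every $B_i$. By~\eqref{eq:det}, $\int_A\chi\le e^{-\vartheta}\int_A\chi\circ G$. Thus
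\[
\vartheta\int_A\chi\le\int_A(\chi\circ G-\chi)_+ .
\]
The integrand vanishes for $|y|\le1-2\ell$. It also vanishes for $y\in A$ with $|y|\ge1$, since~\eqref{eq:growth} gives $|G(y)|\ge1-C\gamma\ge1-\ell$. Elsewhere it is at most $2\gamma|\nabla U|/\ell$. Proposition~\ref{prop:stable}(i) with $\eta=0$ bounds its integral by $C\gamma\ell$. Since $\vartheta\ge\gamma$, inequality~\eqref{eq:cutoff} gives $\sigma(A)\le C\ell$.

\emph{Step IV. Conclusion.} For each $i$, couple a mass $\min(\sigma(\Omega_i),1/n)$ of the outputs started in $\Omega_i$ with the atom at $x_i^{(0)}$. Couple the remaining mass arbitrarily. By~\eqref{eq:limit} and dominated convergence, and then by~\eqref{eq:basin} and Step III,
\[
\limsup_{k\to\infty}\D(\nu^{(k)},\mu_0^{(n)})\le\sigma(A)+\sum_i\Big(\sigma(\Omega_i)-\frac1n\Big)_+\le C\ell .
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
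The law $\mu_0^{\otimes n}$ has a density, so the conclusions of Theorem~\ref{thm:uniform} hold almost surely. For $d\ge3$, \cite[Theorem 1]{FG} gives $\E\,\W_1(\mu_0^{(n)},\mu_0)\le C_d\sqrt{m_2}\,n^{-1/d}$. The triangle inequality proves the bound. For a general law, the perturbed points are i.i.d.\ from a density within $\W_1$-distance $\ell$ of $\mu_0$, with second moment at most $m_2+1$. So the same bound applies.

By~\cite[Theorem 3]{NB} with smoothness zero, every estimator has worst-case $\W_1$ risk at least $c_dn^{-1/d}$ over densities on $[0,1]^d$. Projecting an estimator onto the cube does not increase its error in $\D$, and $\W_1\le\sqrt d\,\D$ for measures on the cube. This gives the lower bound. \qed

\end{document}
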